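\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}

\newtheorem{proposition}{Proposition}[section]
\newtheorem{lemma}[proposition]{Lemma}
\newcommand{\E}{\mathbb{E}}
\newcommand{\RL}{\bar R^{L}}
\newcommand{\RS}{\bar R^{S}}

\begin{document}

\title{\textbf{Line and Strip Rates in Reduced Cutset Coding:\\ Short Proofs and a Counterexample}}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
In this paper we revisit the three rate inequalities stated by Reyes and Neuhoff for Reduced Cutset Coding of a row-stationary Markov random field. Assuming that adjacent rows are dependent, which strictness requires, we give a short proof of two of them: the strip rate increases with strip width, and every strip rate is below every line rate. We show that the third, that the line rate decreases with line width, is false in its stated generality, and we determine what remains of it. For widths $m>n$, the line rate at $m$ is below that at $n$ in every model with dependent rows if and only if $n$ divides $m$. If the vertical edge statistics are also symmetric, as in the Ising model, the inequality holds as well for all odd $n$. For the Ising model itself, we leave open the case where $n$ is even and does not divide $m$.
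\end{abstract}

\section{Introduction}

A Markov random field (MRF) on a rectangular lattice is described by a statistic $t$, with one component per site and per edge, and a corresponding parameter vector $\theta$. Reduced Cutset Coding (RCC) \cite{rn10,rn16} compresses a sample of such a field in two passes. It first encodes horizontal bands called \emph{lines}, each on its own, using the MRF on the band whose moments match those of the source. It then encodes the intervening bands, called \emph{strips}, given their boundaries. Let $\RL_n$ and $\RS_n$ be the rates per row of a line and of a strip of $n$ rows.

The main result of Reyes and Neuhoff \cite[Props.~5.1, 5.4, 5.3]{rn16} is that, when $t$ and $\theta$ are row-invariant and the rows are stationary, for all $m,n\ge1$,
\begin{align}
\RS_n&<\RS_{n+1}, \label{eq:A}\\
\RS_n&<\RL_m, \label{eq:B}\\
\RL_{n+1}&<\RL_n. \label{eq:C}
\end{align}
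Their proof of \eqref{eq:B} has three cases and relies on both \eqref{eq:A} and \eqref{eq:C}. The sequel \cite{rn17} restates the inequalities for the Ising model and refers to \cite{rn16} for proofs. We know of no other proof.

We assume throughout that adjacent rows are dependent. This is implicit in \cite{rn16}, since with independent rows all strip rates are equal. Under this assumption we prove \eqref{eq:A} and \eqref{eq:B} in full, in one paragraph. The simplification is to place the entropy rate between the two families of rates, which removes the case analysis and the use of \eqref{eq:C}.

The result cannot be proved in its entirety, because \eqref{eq:C} is false. The first inequality in its proof in \cite{rn16} bounds the conditional entropy of the last row of the moment-matching field by the average entropy of the earlier rows. Stationarity would justify this, but the moment-matching field need not be stationary. In place of \eqref{eq:C} we prove that $\RL_m<\RL_n$ for $m>n$ when $n$ divides $m$, and also when $n$ is odd and the vertical edge statistics are symmetric. For every pair $m>n$ with $n\nmid m$ we construct a model, with a large alphabet and meeting the hypotheses of \cite{rn16}, in which $\RL_m>\RL_n$.

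Several ingredients come from earlier work. The chain rule argument for \eqref{eq:A} is a condensed form of the one in \cite{rn16}, to which we add a proof of strictness. For a single row, the comparison of both rates with the entropy rate is in \cite[Props.~3.1, 3.3]{rn17}, and $\RS_1$ is the erasure entropy of Verd\'u and Weissman \cite{vw}. Lemmas \ref{lem:max} and \ref{lem:loop} are forms of the maximum entropy and Gibbs variational principles \cite{wj,georgii}. The role of parity has a counterpart in the work of Kopparty and Rossman \cite{kr}. They show that the number $w_n$ of $n$-vertex walks in a graph satisfies $w_m^{1/m}\le w_n^{1/n}$ for odd $n\le m$, and that this can fail for even $n$. Our splicing step is a case of their pullback of a Markov field, and our example is in the spirit of their blown-up target graphs.

Section \ref{sec:back} fixes the model and Section \ref{sec:mm} recalls moment matching. Section \ref{sec:trade} proves the rate inequalities, and Section \ref{sec:ex} gives the counterexample.

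\section{Background}\label{sec:back}

Logarithms are natural, $Z_i^j$ stands for $(Z_i,\dots,Z_j)$, and $\sim$ denotes equality in distribution.

\subsection{The Rows of a Markov Random Field}

Fix a finite alphabet $\mathcal X$ and a number of columns $N\ge1$. For a row $y\in\mathcal X^N$, let $f(y)$ be the vector of its site and horizontal edge statistics. Let $g(y,y')$ be the vector of vertical edge statistics between $y$ and a row $y'$ just below it. We call $g$ \emph{symmetric} if $g(y,y')=g(y',y)$ for all $y,y'$. With $\alpha$ and $\beta$ the corresponding parts of $\theta$, the transfer matrix is
\[
T(y,y')=\exp\{\langle\alpha,f(y')\rangle+\langle\beta,g(y,y')\rangle\}.
\]
By the Perron--Frobenius theorem, $T$ has a positive eigenvector $v$ with $Tv=\lambda v$, where $\lambda$ is its spectral radius. As the image height grows, the rows far from the top and bottom converge in distribution to the stationary Markov chain $(Y_i)$ with transition probabilities
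\begin{equation}\label{eq:P}
P(y'|y)=\frac{T(y,y')\,v(y')}{\lambda\, v(y)}>0 .
\end{equation}
This is the stationary regime of \cite{rn16}. Put $h=H(Y_1|Y_0)$ and $I=I(Y_0;Y_1)$, so that $H(Y_1^n)=nh+I$. Our standing assumption is $I>0$, or equivalently that $T$ has rank at least two. An Ising model with a nonzero vertical coupling satisfies it and has symmetric $g$.

\subsection{Coding Rates}

A \emph{reduced MRF} on $n$ rows is a distribution of the form
\[
p(z_1^n)\ \propto\ \exp\Big\{\sum_{i=1}^n\langle\alpha_i,f(z_i)\rangle+\sum_{i=1}^{n-1}\langle\beta_i,g(z_i,z_{i+1})\rangle\Big\},
\]
where, as in \cite{rn16}, the parameters may vary from row to row. We call a random block $Z_1^n$ \emph{matched} if $\E f(Z_i)=\E f(Y_0)$ for every row and $\E g(Z_i,Z_{i+1})=\E g(Y_0,Y_1)$ for every pair of adjacent rows.

On a finite set, the moments of any distribution with full support are attained by a member of the exponential family \cite[Ch.~3]{wj}. So there is a matched reduced MRF $p_n^*$, the \emph{moment-matching} one. With $L_n=-\E\log p_n^*(Y_1^n)$, the rates of RCC are
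\[
\RL_n=\frac{L_n}{n},\qquad \RS_n=\frac1n H(Y_1^n\,|\,Y_0,Y_{n+1}).
\]

\section{Moment Matching}\label{sec:mm}

We need only the following standard property of $p_n^*$.

\begin{lemma}\label{lem:max}
For every matched block $Z=Z_1^n$ and every reduced MRF $p$ on $n$ rows,
\[
H(Z)\le L_n\le-\E\log p(Y_1^n),
\]
with equality on the left if and only if $Z\sim p_n^*$.
\end{lemma}

\begin{proof}
Since $\log p$ is affine in the statistics, $-\E\log p(Z)=-\E\log p(Y_1^n)$. The choice $p=p_n^*$ gives $H(Z)+D(Z\|p_n^*)=L_n$. The choice $Z\sim p_n^*$ then gives $L_n+D(p_n^*\|p)=-\E\log p(Y_1^n)$.
\end{proof}

\section{Comparing Lines and Strips}\label{sec:trade}

The first proposition contains both \eqref{eq:A} and \eqref{eq:B}.

\begin{proposition}\label{prop:main}
If $I>0$, then $\RS_n<\RS_{n+1}\le h<\RL_m$ for all $m,n\ge1$.
\end{proposition}

\begin{proof}
Lemma \ref{lem:max} gives $L_m\ge H(Y_1^m)=mh+I$, so $\RL_m>h$. Now let $a_j=H(Y_1|Y_0,Y_{j+1})$, which is at most $h$. By the chain rule, the Markov property and stationarity,
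\[
\RS_n=\frac{a_1+\dots+a_n}{n},\qquad a_{j+1}-a_j=I(Y_1;Y_{j+1}\,|\,Y_0,Y_{j+2})\ge0 .
\]
It remains to see that $a_2>a_1$. Given $Y_0=x$ and $Y_3=z$, the distribution of $(Y_1,Y_2)$ is proportional to $P(y|x)P(y'|y)P(z|y')$. If $a_2=a_1$, this is a product distribution in $(y,y')$. As all entries of $P$ are positive, $P$ then has rank one, contradicting $I>0$.
\end{proof}

We turn to the comparison of two line widths.

\begin{proposition}\label{prop:lines}
Let $I>0$ and $m>n$. Then $\RL_m<\RL_n$ in each of the following cases:
\begin{enumerate}
\item[(a)] $n$ divides $m$;
\item[(b)] $n$ is odd and $g$ is symmetric.
\end{enumerate}
In case (b), moreover, $L_m\le L_n+(m-n)h$.
\end{proposition}

Both cases rest on one lemma.

\begin{lemma}\label{lem:loop}
If $Z_0^d$ is matched and $Z_0\sim Z_d$, then $H(Z_1^d|Z_0)\le dh$.
\end{lemma}

\begin{proof}
By nonnegativity of divergence and \eqref{eq:P},
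\begin{align*}
H(Z_1^d|Z_0)&\le-\sum_{i=1}^d\E\log P(Z_i|Z_{i-1})\\
&=d\log\lambda-\sum_{i=1}^d\E\log T(Z_{i-1},Z_i)+\E\log v(Z_0)-\E\log v(Z_d).
\end{align*}
The last two terms cancel. The others depend only on the moments, so the total is the same as for $Y_0^d$, namely $dh$.
\end{proof}

\begin{proof}[Proof of Proposition \ref{prop:lines}]
Let $Z=Z_1^m\sim p_m^*$, so that $H(Z)=L_m$. Recall from Proposition \ref{prop:main} that $h<L_n/n$.

(a) Cut $Z$ into $m/n$ blocks of $n$ rows. Each is matched, so $L_m\le(m/n)L_n$ by subadditivity and Lemma \ref{lem:max}. Equality would make the blocks independent, each with distribution $p_n^*$. Then $Z_n\sim Z_{2n}$, and Lemma \ref{lem:loop} would give $L_n=H(Z_{n+1}^{2n}|Z_n)\le nh$, a contradiction.

(b) Write $n=2a-1$ and $b=m+1-a$, so that $b-a=m-n$. Since $g$ is symmetric, $Z$ turned upside down is matched and has entropy $L_m$. By Lemma \ref{lem:max} it has distribution $p_m^*$, and hence $Z_a\sim Z_b$.

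We can therefore splice out the middle of $Z$. Draw $Z_1^a$, and continue from its last row with the conditional distribution of $Z_{b+1}^m$ given $Z_b$. The resulting block $Z'$ has $n$ rows. Its first $a$ rows are distributed as $Z_1^a$ and its last $a$ rows as $Z_b^m$, so it is matched. By the chain rule and the two lemmas,
\begin{align*}
L_m&\le H(Z_1^a)+H(Z_{b+1}^m|Z_b)+H(Z_{a+1}^b|Z_a)\\
&=H(Z')+H(Z_{a+1}^b|Z_a)\ \le\ L_n+(m-n)h\ <\ \frac mn L_n .\qedhere
\end{align*}
\end{proof}

If $I=0$, the same arguments give both propositions with weak inequalities.

The redundancy decomposition of \cite{rn16} also follows quickly. Let $D_n=D(Y_1^n\|p_n^*)$. Then
\begin{equation}\label{eq:D}
L_n=nh+I+D_n,
\end{equation}
while
\[
n\RS_n=H(Y_1^{n+1}|Y_0)-H(Y_{n+1}|Y_0)=nh-I+I(Y_0;Y_{n+1}).
\]
Adding these, the rate per row with line width $n_L$ and strip width $n_S$ is
\[
\frac{n_L\RL_{n_L}+n_S\RS_{n_S}}{n_L+n_S}=h+\frac{D_{n_L}+I(Y_0;Y_{n_S+1})}{n_L+n_S}.
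\]

\section{Example: A Cyclic Coloring Model}\label{sec:ex}

We now show that part (a) of Proposition \ref{prop:lines} cannot be extended to any other pair of widths. The model satisfies the further hypotheses of \cite{rn16}: the components of $\theta$ are positive, and $t$ is \emph{minimal}, meaning that its components are affinely independent.

\begin{proposition}\label{prop:counter}
Let $N\ge1$ and $m>n$, with $n\nmid m$. There is a row-invariant MRF on $N$ columns, with a finite alphabet, minimal $t$, positive $\theta$ and $I>0$, for which $\RL_m>\RL_n$. If $n=2$, its statistic $g$ is symmetric.
\end{proposition}

The idea is to make colors cycle with period $n$ down each column, with one color far more costly to describe than the others. A line of $n$ rows meets that color about once per column. The moments do not fix the phase of the cycle, so the model for a line of $m$ rows must allow for meeting it $\lceil m/n\rceil$ times.

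\begin{proof}
\emph{The model.} Note that $n\ge2$, and fix an integer $q>(2n)^{2mn}$. Let $\mathcal A$ be a set of letters colored by $\mathbb Z/n\mathbb Z$, with $q$ letters of color $0$ and one letter of each other color. A pixel consists of a letter and a spin $s\in\{-1,1\}$.

The site statistics are $s_i$ and the horizontal edge statistics are $s_is_j$, all with parameter $1$. Call a vertical edge a \emph{defect} unless the lower color equals the upper color plus one. Its statistic is $-1$ for a defect and $0$ otherwise, with parameter $\gamma=2mn\log|\mathcal A|$. For $n=2$ a defect is a pair of equal colors, so $g$ is symmetric. The statistic $t$ is minimal because the spin statistics are distinct nonconstant monomials, and every pattern of defects can occur with every choice of spins.

In this field the rows of spins are i.i.d.\ and independent of the letters. The columns of letters are independent copies of a chain whose transfer matrix $K$ has entry $e^{-\gamma}$ at defects and $1$ elsewhere. The rows of $K$ for colors $0$ and $1$ are not proportional, so $I>0$.

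Let $\varepsilon$ be the probability that a given vertical edge is a defect. Since $K$ contains a cycle of entries equal to $1$, its spectral radius $\lambda_K$ is at least $1$. By \eqref{eq:P} applied to $K$, a column of letters has entropy rate $\log\lambda_K+\gamma\varepsilon$. This is at most $\log|\mathcal A|$, so
\[
\varepsilon\le\frac1{2mn}.
\]

\emph{Lines of $n$ rows.} Encode with the reduced MRF whose spin parameters are $1$ and whose vertical parameters are $\log q$. It gives the spins their true distribution, so they cost at most $nN\log2$.

In a column of height $n$ there is a defect between any two sites of color $0$. Hence each of the $n^n$ color sequences, summed over its letters, has weight $q^{\#\text{zeros}-\#\text{defects}}\le q$. The partition function of a column is thus at most $n^nq$, and the expected cost of its letters is at most $\log(n^nq)+(n-1)\varepsilon\log q$. By Lemma \ref{lem:max},
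\begin{equation}\label{eq:up}
\frac{\RL_n}{N}\le\log(2n)+\Big(\frac1n+\frac1{2mn}\Big)\log q .
\end{equation}

\emph{Lines of $m$ rows.} Draw the spins from their true distribution. Independently, color each column $0,1,2,\dots$ modulo $n$ with probability $1-\varepsilon$, and $0,0,0,\dots$ with probability $\varepsilon$. Choose the letters of color $0$ uniformly and independently.

Each vertical edge is a defect with probability $\varepsilon$, so this block is matched. Each column has at least $\lceil m/n\rceil$ sites of color $0$, and $\lceil m/n\rceil\ge(m+1)/n$ because $n\nmid m$. The entropy of the block is therefore at least $N\frac{m+1}{n}\log q$. By Lemma \ref{lem:max},
\begin{equation}\label{eq:low}
\frac{\RL_m}{N}\ge\Big(\frac1n+\frac1{mn}\Big)\log q .
\end{equation}
Since $\log q>2mn\log(2n)$, the right side of \eqref{eq:low} exceeds that of \eqref{eq:up}.
\end{proof}

The bound \eqref{eq:up} uses a code with positive parameters, and \eqref{eq:low} applies to every reduced MRF. So the example is unaffected if the encoder is confined to positive parameters.

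Symmetry does not rescue \eqref{eq:C} at any even width $k$. The symmetric model with $n=2$ and $m=k+1$ has $\RL_{k+1}>\RL_2\ge\RL_k$, the last step by Proposition \ref{prop:lines}(a).

\section{Concluding Remarks}

For models with dependent rows, we have proved \eqref{eq:A} and \eqref{eq:B} at all widths and determined when \eqref{eq:C} is guaranteed. It holds for every such model only when $n=1$. It holds for every such model with symmetric vertical statistics exactly when $n$ is odd.

Reyes and Neuhoff \cite{rn16} also conjectured that $D_n$, or at least $D_n/n$, decreases with $n$. By \eqref{eq:D}, the models of Section \ref{sec:ex} have $D_m/m>D_n/n$ with $m>n$, so both forms of the conjecture fail in general. On the other hand, Proposition \ref{prop:lines}(b) gives $D_m\le D_n$ whenever $g$ is symmetric, $n$ is odd and $m>n$.

Our counterexamples are not Ising models, and they do not conflict with the simulations in \cite{rn16}. For the Ising model we have not decided whether $\RL_m<\RL_n$ when $m>n$, $n$ is even and $n\nmid m$. A proof would have to use more than stationarity and symmetry.

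\begin{thebibliography}{9}

\bibitem{rn10} M.~G. Reyes and D.~L. Neuhoff, ``Lossless reduced cutset coding of Markov random fields,'' in \emph{Proc. Data Compression Conference}, Snowbird, UT, 2010.

\bibitem{rn16} M.~G. Reyes and D.~L. Neuhoff, ``Cutset width and spacing for reduced cutset coding of Markov random fields,'' arXiv:1602.04835, 2016.

\bibitem{rn17} M.~G. Reyes and D.~L. Neuhoff, ``Row-centric lossless compression of Markov images,'' arXiv:1702.08055, 2017.

\bibitem{vw} S.~Verd\'u and T.~Weissman, ``The information lost in erasures,'' \emph{IEEE Trans. Inform. Theory}, vol.~54, no.~11, pp.~5030--5058, 2008.

\bibitem{wj} M.~J. Wainwright and M.~I. Jordan, ``Graphical models, exponential families, and variational inference,'' \emph{Found. Trends Mach. Learn.}, vol.~1, pp.~1--305, 2008.

\bibitem{georgii} H.-O. Georgii, \emph{Gibbs Measures and Phase Transitions}. Berlin: de Gruyter, 1988.

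\bibitem{kr} S.~Kopparty and B.~Rossman, ``The homomorphism domination exponent,'' \emph{European J. Combin.}, vol.~32, 2011; arXiv:1004.2485.

\end{thebibliography}

\end{document}
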